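# A statistical–computational gap for confidence intervals for the area under the curve

Claude

*Autonomous unpublished manuscript*

**Abstract** When a logistic regression model is fitted to $n$ observations of $p$ covariates, the area under the curve (AUC) on a test set underestimates the AUC of the true parameter. We ask whether this bias can be removed in polynomial time. We assume only that the one-dimensional marginals of the unknown design have bounded densities with Gaussian tails, and that the signal strength is of order one. Up to factors $n^{o(1)}$, the shortest confidence intervals have length $n^{-1/2}+(p/n)^{3/2}$. Under a standard assumption from lattice cryptography, the shortest ones computable in polynomial time have length $n^{-1/2}+p/n$, which the uncorrected estimator already attains. Thus intervals of length $O(n^{-1/2})$ exist up to $p\approx n^{2/3}$, but can be computed efficiently only up to $p\approx n^{1/2}$.

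**Keywords** Area under the curve (AUC), bias reduction, confidence interval, continuous learning with errors, logistic regression

**2010 MSC** 62J12, 62G15, 68Q17

## 1 Introduction

A diagnostic score is usually fitted on a training set and judged by its AUC on a test set. The result can be read as an estimate of the AUC of the fitted score. It can also be read as an estimate of the AUC that the same covariates would give if the true parameter were known. The second quantity tells how much diagnostic information the covariates contain, and it is the subject of this paper.

Kampf et al. [8] proved that for logistic regression in fixed dimension the training error does not affect the asymptotic coverage of this quantity. Their simulations show a different picture in high dimensions. With 100 covariates and 1000 observations, DeLong's 95% interval [5] has coverage 0.68, and the bias exceeds the standard deviation. They suggest the bootstrap, the second-order δ-method and bias reduction as remedies. They also remark that the second-order δ-method may be hard to carry out in acceptable time when the design distribution is unknown.

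This leads to a question that seems not to have been asked: *is computing time an obstacle for every method of removing the bias?* We show that it is. For $n^{1/2}\ll p\ll n^{2/3}$, DeLong's interval can be shifted so that its coverage becomes asymptotically exact. However, any polynomial-time method that achieves this would give a polynomial-time quantum algorithm for worst-case lattice problems. Beyond $n^{2/3}$ no method achieves it. This happens although the model is correctly specified, no sparsity is imposed, and the log-likelihood is concave.

The closest positive results concern *known smooth* functions of the parameter. Lin et al. [11] show that the jackknife extends their root-$n$ estimation from $p\ll n^{1/2}$ to $p\ll n^{2/3}$. Koltchinskii & Zhilova [9] reach higher dimensions in normal models with higher-order corrections. For a standard normal design the AUC is a smooth function of the norm of the parameter, and Chen & Mazumdar [3] estimate this norm at the optimal rate. In our setting the AUC is an unknown function of the parameter, and it need not be smooth. Park & Lee [12] treat the other target, the performance of the fitted model, for $p$ proportional to $n$.

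Our hardness result starts from the continuous learning with errors problem of Bruna et al. [2], and we use their rejection sampling idea. This problem has been applied to agnostic learning [6] and to score estimation [13]. The new difficulty here is that the hidden direction is the regression parameter itself, so the labels must be generated without knowing the parameter that governs them.

Section 2 fixes the notation and the hardness assumption. Section 3 contains the main theorem and the corrected estimator, and Section 4 the lower bounds. We close with a discussion in Section 5. All proofs are collected in the Appendix.

## 2 Preliminaries

Put $\sigma(t)=1/(1+e^{-t})$ and $w=\sigma'$. A random pair $(X,I)\in\mathbb R^p\times\{0,1\}$ follows a logistic regression model with parameter $\beta$ if
$$\mathbb P(I=1\mid X)=\sigma(S),\qquad S=\beta^TX.$$
The distribution of $X$ is called the design. Let $\pi_j=\mathbb P(I=j)$, let $(X',I')$ be an independent copy of $(X,I)$, and put $V=X-X'$. The AUC of the score $\theta^TX$ is
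$$A(\theta)=\frac12+\frac{\Gamma(\theta)}{4\pi_0\pi_1},\qquad \Gamma(\theta)=\mathbb E\big[(I-I')\operatorname{sgn}(\theta^TV)\big].$$
Our target is $A=A(\beta)$, which is called $A_2$ in [8]. Note that $\Gamma(\beta)=\mathbb E|\sigma(\beta^TX)-\sigma(\beta^TX')|$.

We observe a training set and a test set, each consisting of $n$ independent copies of $(X,I)$. The test observations are $(X_i,I_i)$, and $n_0$ and $n_1$ are the random numbers of controls and cases among them. For $F:\mathbb R^p\to\mathbb R$ put
$$U_n[F]=\frac1{n(n-1)}\sum_{i\ne j}(I_i-I_j)F(X_i-X_j).$$
The empirical AUC is
$$\hat A(\theta)=\frac12+\frac{n(n-1)}{4n_0n_1}\,\hat\Gamma(\theta),\qquad \hat\Gamma(\theta)=U_n[\operatorname{sgn}(\theta^T\cdot)].$$

In the continuous learning with errors problem one receives pairs $(G_i,\Theta_i)$, where the $G_i$ are independent standard normal vectors in $\mathbb R^k$. There are two cases. In the *uniform case* the $\Theta_i$ are uniform on $[0,2\pi)$ and independent of everything else. In the *planted case*
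$$\Theta_i=\gamma_k\,v^TG_i+\varepsilon_i \pmod{2\pi},\qquad \gamma_k=\sqrt{8\pi k},$$
with one uniformly distributed unit vector $v$ and independent $\varepsilon_i\sim\mathcal N(0,1)$.

**Assumption L.** There is no randomized test with running time polynomial in $k$ whose rejection probabilities in the two cases differ by at least a positive constant for all large $k$.

In the normalization of [2] this problem has frequency $2\sqrt k$ and noise width $(2\pi)^{-1/2}$. The main theorem of [2] covers frequencies of at least $2\sqrt k$ and noise widths in $(0,1)$, provided their ratio is polynomially bounded. It turns an efficient test into an efficient quantum algorithm that approximates the lattice problems GapSVP and SIVP within polynomial factors in the worst case. No such algorithm is believed to exist. As usual, real numbers are processed to polynomially many bits, and we ignore the exponentially small rounding errors.

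## 3 Theoretical results

Fix $K\ge5$, $\alpha\in(0,1/2)$ and a rational number $\kappa\in(0,1)$. Put
$$p=\lceil n^\kappa\rceil,\qquad \delta=\sqrt{p/n},\qquad \ell=\log n .$$

**Model.** A design is *admissible* if, for every unit vector $u$, the variable $u^TX$ has a density bounded by $t\mapsto Ke^{-t^2/K}$. The class $\mathcal P_n$ consists of all logistic regression models with an admissible design and $1/K\le\|\beta\|\le K$.

The logistic regression models simulated in [8] satisfy these conditions. The symbols $O_P$ and $o_P$ are meant uniformly over $\mathcal P_n$.

A sequence of possibly randomized intervals $C_n$, computed from all $2n$ observations, *attains the exponent* $r$ if
$$\liminf_{n\to\infty}\ \inf_{\mathcal P_n}\ \mathbb P\big(A\in C_n,\ |C_n|\le n^{-r}\big)\ge1-\alpha. \tag{1}$$
Let $r_{\rm all}$ be the supremum of the attainable exponents. Let $r_{\rm poly}$ be the supremum of those attainable in time polynomial in $n$.

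**Theorem 1.** *We have*
$$r_{\rm all}=\min\Big\{\frac12,\ \frac32(1-\kappa)\Big\}.$$
*Under Assumption L,*
$$r_{\rm poly}=\min\Big\{\frac12,\ 1-\kappa\Big\}.$$

We now describe the estimators behind these exponents. Let $\hat\beta$ maximize the average training log-likelihood over $\{\|\theta\|\le K\}$, up to an error of $1/n$. This is a convex program, so $\hat A(\hat\beta)$ can be computed in polynomial time.

For the corrected estimator we split the sign function into frequency bands. Take an even smooth function $\zeta$ that is supported in $[-1/2,1/2]$ and equals one near zero. Put
$$h(t)=\frac1\pi\int\zeta(s)\frac{\sin st}{s}\,ds,\qquad T_0=\frac1\delta,\qquad T_1=\frac{n^{1/2}}{p^{1/4}\ell},$$
$$h_0(t)=h(T_0t),\qquad g(t)=t\,\big(h(T_1t)-h(T_0t)\big).$$
Take three disjoint parts of the training set, each of size $N=\lfloor n/3\rfloor$.

*Step 1.* Compute $b$ from the first part in the same way as $\hat\beta$. Let $\hat{\mathcal I}$ be the average of $w(b^TX)XX^T$ over the second part.

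*Step 2.* Let $D_1,D_2,\dots$ be the values of $\hat{\mathcal I}^{-1}X(I-\sigma(b^TX))$ on the third part. Draw a Poisson variable $J$ with mean $\lambda=N/2$ and put
$$Z(v)=e^{\mathrm ib^Tv}\prod_{j=1}^J\Big(1+\frac{\mathrm i\,v^TD_j}\lambda\Big).$$
For $f\in\{h_0,g\}$ we have $f(0)=0$ and $f'(t)=\int k_f(s)e^{\mathrm ist}ds$, where $k_f$ is smooth and supported in $[-T_1,T_1]$ for large $n$. Define the real-valued function
$$f^*(v)=\int k_f(s)\,\frac{Z(sv)-1}{\mathrm is}\,ds .$$

*Step 3.* For a design $Q$ and $\theta$ in the shell $\mathcal S=\{1/(2K)\le\|\theta\|\le2K\}$ put
$$H_Q(\theta)=\iint w(b^Tx)\,g\big(\theta^T(x-x')\big)\,Q(dx)Q(dx'),$$
$$H_n(\theta)=\frac1{N^2}\sum_{i=1}^N\sum_{j=N+1}^{2N}w(b^TX_i)\,g\big(\theta^T(X_i-X_j)\big).$$
Let $\hat Q$ minimize $\sup_{\mathcal S}|H_Q-H_n|$ over admissible designs, up to an error of $1/n$. The functions $H_Q$ are bounded and equicontinuous in $(b,\theta)$, so $\hat Q$ can be chosen measurably from a finite list.

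*Step 4.* Put
$$\tilde\Gamma=U_n[h_0^*]+\iint w(b^Tx)\,g^*(x-x')\,\hat Q(dx)\hat Q(dx'),\qquad \tilde A=\frac12+\frac{n(n-1)}{4n_0n_1}\,\tilde\Gamma .$$
If $\hat{\mathcal I}$ is singular, $J>N$ or $n_0n_1=0$, put $\tilde A=1/2$.

Unbiased estimation of a trigonometric approximation to a nonsmooth functional goes back to Lepski, Nemirovski & Spokoiny [10]. The product in Step 2 is the Poisson estimator, see [1]. The purpose of Step 3 is to control the very large variance of $g^*$. This variance averages out under every admissible design, because two independent design points are nearly orthogonal. The empirical design lacks this property, since two draws from it coincide with probability $1/n$.

**Theorem 2.** *For every $\kappa$ as above,*
$$\hat A(\hat\beta)=\hat A(\beta)+o_P(n^{-1/2})+O_P(p/n),$$
$$\tilde A=\hat A(\beta)+o_P(n^{-1/2})+O_P\big((p/n)^{3/2}\log^2n\big).$$

Let $\hat\sigma_D^2$ be DeLong's variance estimator, computed from the test scores $\hat\beta^TX_i$. Let $z$ be the $(1-\alpha/2)$-quantile of $\mathcal N(0,1)$.

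**Corollary 1.** *If $\kappa<2/3$, the interval $\tilde A\pm z\hat\sigma_D$ has length $O_P(n^{-1/2})$, and its coverage probability for $A$ tends to $1-\alpha$ uniformly over $\mathcal P_n$. If $\kappa<1/2$, the same holds for $\hat A(\hat\beta)\pm z\hat\sigma_D$.*

**Corollary 2.** *Let Assumption L hold, and let $\kappa>1/2$ and $\epsilon>0$. The loss $A-A(\hat\beta)$ is $O_P(p/n)$, but no polynomial-time estimator of it has error $O_P(n^{-\epsilon}p/n)$.*

These results are proved in Appendix A.

## 4 Perturbed binormal models

The lower bounds already arise close to the most familiar model for the AUC. Let $B_\beta$ be the distribution under which $Y=2I-1$ is uniform on $\{-1,1\}$ and $X\mid Y\sim\mathcal N(Y\beta/2,\mathrm{Id})$. This *binormal model* is a logistic regression model with parameter $\beta$. Its AUC is $\Phi(\|\beta\|/\sqrt2)$, where $\Phi$ is the standard normal distribution function.

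For a bounded positive function $\psi$, let $B_\beta^\psi$ have a density proportional to $\psi(x)$ with respect to $B_\beta$. This leaves the law of $I$ given $X$ unchanged. If $1\le\|\beta\|\le2$ and $\sup\psi\le7\inf\psi$, every marginal density is at most
$$7(2\pi)^{-1/2}e^{1/2}e^{-t^2/4}\le5e^{-t^2/5},$$
and so $B_\beta^\psi\in\mathcal P_n$. We use only distributions of this form.

**Theorem 3.** *No sequence of intervals attains an exponent $r>\min\{\frac12,\frac32(1-\kappa)\}$.*

**Theorem 4.** *Under Assumption L, no polynomial-time sequence of intervals attains an exponent $r>1-\kappa$. This remains true if the length requirement in (1) is imposed only for the unperturbed binormal models.*

Thus a fast interval that is valid throughout $\mathcal P_n$ cannot be short even for exactly binormal data.

Both proofs use a ripple of frequency $T\approx1/\delta$ in the density of $S$, which lowers the AUC by an amount of order $T^{-2}$. The labels locate $\beta$ too coarsely to find the ripple, and finding it from the covariates is computationally hard. This gives Theorem 4. For Theorem 3 we add a hidden perturbation of amplitude about $\delta$ to a known ripple. The perturbation cannot be detected at all, and it changes the AUC by about $\delta^3$. The details are in Appendix B.

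## 5 Discussion and outlook

The curse of dimensionality observed in [8] has three regimes.

| Dimension $p=n^\kappa$ | Valid intervals of length $O(n^{-1/2})$ |
|---|---|
| $\kappa<1/2$ | DeLong's interval is one |
| $1/2<\kappa<2/3$ | They exist, but under Assumption L none runs in polynomial time |
| $\kappa>2/3$ | None exists |

Theorem 4 applies to the jackknife, to the bootstrap with polynomially many resamples, to the LASSO and to every polynomial-time version of a higher-order δ-method. None of them improves the worst-case exponent of the uncorrected estimator. They may still improve constants, and they may do much better for smoother designs. In practice, therefore, a guarantee for a fast bias correction has to rest on more than bounded densities and light tails. The estimator $\tilde A$ shows what the data contain and is not meant for routine use.

We have determined exponents only. The logarithmic factors remain open, and with them the boundary cases $\kappa=1/2$ and $\kappa=2/3$ of the table. It would also be interesting to know whether additional unlabelled design points help efficient methods.

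## A Proofs for Section 3

Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $\zeta$, and $n$ is large. We write $\|W\|_j$ for the $L^j$-norm of a random variable. Under an admissible design,
$$\|u^TX\|_j\le C\sqrt j\,\|u\|\quad(j\ge1),\qquad \mathbb Ee^{t\|V\|^2}\le e^{Ctp}\quad(0\le t\le c). \tag{2}$$
For the second bound, write $e^{t\|V\|^2}=\mathbb E[e^{\sqrt{2t}\,G^TV}\mid V]$ with a standard normal vector $G$. Then use $\mathbb Ee^{u^TV}\le e^{C\|u\|^2}$, which holds because $V$ is symmetric and sub-Gaussian. We also use the standard bound $\operatorname{Var}U_n[F]\le C\,\mathbb EF(V)^2/n$.

We first derive Theorem 1 and the corollaries from Theorems 2–4, and then prove Theorem 2. We need the following lemma, in which
$$\mu=b+\mathbb E[D_1\mid b,\hat{\mathcal I}],\qquad M=\lambda^{-1}\mathbb E[D_1D_1^T\mid b,\hat{\mathcal I}].$$

**Lemma 1.**

(i) *For all $\theta$,*
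$$0\le\Gamma(\beta)-\Gamma(\theta)\le C\|\theta-\beta\|^2,\qquad \mathbb P(\operatorname{sgn}\theta^TV\ne\operatorname{sgn}\beta^TV)\le C\|\theta-\beta\|.$$

(ii) *We have $\pi_0\pi_1\ge\mathbb Ew(S)\ge c$ and $\|\hat\beta-\beta\|=O_P(\delta)$.*

(iii) *With probability tending to one uniformly, $\hat{\mathcal I}$ is invertible and*
$$\|b-\beta\|\le\ell\delta,\qquad\|\mu-\beta\|\le\ell\delta^2,\qquad\|M\|\le C/n. \tag{3}$$

**Proof of Lemma 1.** (i) As in [4], conditioning on the design points gives
$$\Gamma(\beta)-\Gamma(\theta)=\mathbb E\big[|\sigma(\beta^TX)-\sigma(\beta^TX')|\cdot|\operatorname{sgn}\beta^TV-\operatorname{sgn}\theta^TV|\big].$$
Put $\Delta=\theta-\beta$. The signs can differ only if $|\beta^TV|\le2\max\{|\Delta^TX|,|\Delta^TX'|\}$. By symmetry it suffices to consider the event $|\beta^TV|\le2|\Delta^TX|$. Given $X$, it has probability at most $C|\Delta^TX|$, since $\beta^TX'$ has a bounded density. On this event the first factor in the expectation is at most $|\Delta^TX|$. Now apply (2).

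(ii) The first inequality is Jensen's, and the second follows from (2). Put $\mathcal I(\theta)=\mathbb E[w(\theta^TX)XX^T]$. For $\|\theta\|\le K$ and $\|u\|=1$, the event $\{|u^TX|\ge c,\ |\theta^TX|\le C\}$ has probability at least $1/2$. Hence $\mathcal I(\theta)\succeq c\,\mathrm{Id}$, and the expected log-likelihood at $\theta$ is smaller than at $\beta$ by at least $c\|\theta-\beta\|^2$.

By symmetrization and contraction, the centred average log-likelihood ratio has expected supremum at most $Ct\delta$ over $\|\theta-\beta\|\le t$. If $\|\hat\beta-\beta\|>t$, concavity gives a point at distance $t$ on the segment from $\beta$ to $\hat\beta$ where the average log-likelihood ratio is at least $-1/n$. For $t\ge C\delta$, Markov's inequality bounds the probability of this event by $C\delta/t$.

(iii) In the same way $\|b-\beta\|=O_P(\delta)$. Given $b$, the vectors $w(b^TX)^{1/2}X$ are sub-Gaussian, so $\|\hat{\mathcal I}-\mathcal I(b)\|=O_P(\delta)$ by [14, Remark 5.40]. In particular $\|\hat{\mathcal I}^{-1}\|\le C$ with probability tending to one, which gives the bound on $M$. By (2) the map $\mathcal I$ is $C$-Lipschitz in operator norm. Therefore
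$$\mu-\beta=\hat{\mathcal I}^{-1}\Big(\hat{\mathcal I}-\int_0^1\mathcal I\big(\beta+t(b-\beta)\big)dt\Big)(b-\beta)$$
has norm $O_P(\delta^2)$. □

**Proof of Theorem 1 and Corollary 2.** We have $\hat A(\beta)-A=O_P(n^{-1/2})$. By Theorem 2, the intervals of length $n^{-r}$ centred at $\tilde A$ and at $\hat A(\hat\beta)$ attain every $r$ below the respective value in Theorem 1. Theorems 3 and 4 exclude larger exponents.

The first claim of Corollary 2 follows from Lemma 1. Suppose that an estimator as in the second claim existed. Since $\hat A(\hat\beta)-A(\hat\beta)=O_P(n^{-1/2})$, adding it to $\hat A(\hat\beta)$ would give $r_{\rm poly}>1-\kappa$. □

**Proof of Corollary 1.** Consider any sequence of distributions in $\mathcal P_n$. By the Hájek projection and the δ-method, $\sqrt n(\hat A(\beta)-A)$ is, up to $o_P(1)$, a normalized sum of bounded centred i.i.d. variables. Their variance is
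$$\sigma_A^2=\frac{\operatorname{Var}(F_0(S)\mid I=1)}{\pi_1}+\frac{\operatorname{Var}(F_1(S)\mid I=0)}{\pi_0},$$
where $F_j$ is the distribution function of $S$ given $I=j$. The continuous function $R(t)=\mathbb E[w(S)\mathbf 1_{\{S\le t\}}]$ satisfies $dR\le dF_j$ for both $j$. Thus
$$\sigma_A^2\ge\frac12\iint\big(R(s)-R(t)\big)^2dR(s)\,dR(t)=\frac{R(\infty)^4}{12}\ge c,$$
and Lindeberg's theorem applies.

Up to $O_P(1/n)$, the estimator $n\hat\sigma_D^2$ is a smooth function of $n_1/n$ and of U-statistics with bounded kernels of degree at most three. These kernels depend on the scores only through their order. By Lemma 1, replacing $\hat\beta$ by $\beta$ changes their conditional means by $o_P(1)$. Hence $n\hat\sigma_D^2=\sigma_A^2+o_P(1)$. In the stated ranges of $\kappa$, the remainders in Theorem 2 are $o_P(n^{-1/2})$. □

For the rest of this appendix we condition on the first two parts of the training set and assume (3). In particular $\mu\in\mathcal S$. Since $\mathbb P(J>N)\to0$, we may suppose that the sequence $D_1,D_2,\dots$ is infinite. Put $\chi(t)=(1+|t|)^{-2}$.

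**Lemma 2.** *For $f\in\{h_0,g\}$ and fixed $v,v'\in\mathbb R^p$ we have $\mathbb Ef^*(v)=f(\mu^Tv)$ and*
$$\operatorname{Cov}\big(f^*(v),f^*(v')\big)=\sum_{k\ge1}\frac{(v^TMv')^k}{k!}\,f^{(k)}(\mu^Tv)\,f^{(k)}(\mu^Tv').$$

**Proof of Lemma 2.** The formula $\mathbb Ea^J=e^{\lambda(a-1)}$ gives
$$\mathbb EZ(v)=e^{\mathrm i\mu^Tv},\qquad \mathbb E[Z(v)Z(v')]=e^{\mathrm i\mu^T(v+v')}e^{-v^TMv'}.$$
Insert this into the definition of $f^*$ and use
$$e^{-ss'v^TMv'}-1=\sum_{k\ge1}(\mathrm is)^k(\mathrm is')^k\frac{(v^TMv')^k}{k!}.\qquad\square$$

**Lemma 3.** *Let $V,V'$ be independent copies of $X-X'$ under any admissible design. Let $T,T'\in\{T_0,T_1\}$ and let $W\ge0$ be any random variable. Then*
$$\mathbb E\big[W\chi(T\mu^TV)\big]\le C\|W\|_\ell/T, \tag{4}$$
$$\sum_{k\ge1}\frac{(TT')^{k-1}}{k!}\,\mathbb E\big[W|V^TMV'|^k\chi(T\mu^TV)\chi(T'\mu^TV')\big]\le C\|W\|_{2\ell}\,\frac{\ell\delta^3}{\sqrt n}. \tag{5}$$

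**Proof of Lemma 3.** The density of $\mu^TV$ is bounded, so $\mathbb E\chi(T\mu^TV)\le C/T$. Now (4) follows from Hölder's inequality, because $\chi\le1$ and $T^{1/\ell}\le e$.

Conditioning on $V'$ and applying (2) twice gives $\|V^TMV'\|_j\le Cj\sqrt p/n$ for $j\ge2$. Hence
$$\big\|W|V^TMV'|^k\big\|_\ell\le\|W\|_{2\ell}\,(Ck\ell\sqrt p/n)^k .$$
By the same use of Hölder's inequality and $k^k\le e^kk!$, the left side of (5) is at most
$$\frac{C\|W\|_{2\ell}}{(TT')^2}\sum_{k\ge1}\Big(\frac{C\ell\,TT'\sqrt p}n\Big)^k .$$
The ratio of this series is at most $C/\ell$ by the choice of $T_1$, so the sum is at most twice its first term. Finally, $TT'\ge\delta^{-2}$ and $\sqrt p/n=\delta/\sqrt n$. □

Put $\bar h=\operatorname{sgn}-h$. The function $h'$ is a Schwartz function, and $h(\pm\infty)=\pm1$. Integrating $h^{(k)}(t)=\pi^{-1}\int\zeta(s)(\mathrm is)^{k-1}e^{\mathrm ist}ds$ by parts four times bounds it by $Ck^42^{-k}(1+|t|)^{-4}$. Thus
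$$|\bar h(t)|+k|h^{(k)}(t)|\le C(1+|t|)^{-4}\qquad(k\ge1). \tag{6}$$
Since $g(t)=t\bar h(T_0t)-t\bar h(T_1t)$, it follows that
$$|g^{(k)}(t)|\le C\sum_{T\in\{T_0,T_1\}}T^{k-1}\chi(Tt)\qquad(k\ge0). \tag{7}$$

**Lemma 4.** *If $Q_0$ is the true design, then $\sup_{\mathcal S}|H_{\hat Q}-H_{Q_0}|=O_P(\ell\delta^3+1/n)$.*

**Proof of Lemma 4.** It suffices to show $\sup_{\mathcal S}|H_n-H_{Q_0}|=O_P(\ell\delta^3)$. Let $Q_1$ and $Q_2$ be the empirical measures of the two groups of design points in $H_n$.

Half-spaces have VC dimension $p+1$. By [15, Theorem 8.3.23] and the bounded differences inequality, with probability tending to one $|Q_2-Q_0|\le C\delta$ on all half-spaces. On this event every slab $\{x:t\le\theta^Tx<t+\delta\}$ with $\theta\in\mathcal S$ has mass at most $C\delta$ under both $Q_0$ and $Q_2$. By (7), $|g(t)|\le C\delta\chi(t/\delta)$. Summing over slabs gives
$$\int\big|g\big(\theta^T(x-x')\big)\big|\,Q(dx')\le C\delta^2\qquad\big(x\in\mathbb R^p,\ \theta\in\mathcal S,\ Q\in\{Q_0,Q_2\}\big).$$

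Now use
$$Q_1\otimes Q_2-Q_0\otimes Q_0=(Q_1-Q_0)\otimes Q_2+Q_0\otimes(Q_2-Q_0).$$
For fixed $\theta$, each term yields an average of $N$ independent centred variables bounded by $C\delta^2$. For the first term this holds conditionally on $Q_2$, and for the second we use that $g$ is even. By Hoeffding's inequality, each average exceeds $\ell\delta^3$ in absolute value with probability at most $2e^{-c\ell^2p}$.

An $n^{-3}$-net of $\mathcal S$ has at most $e^{C\ell p}$ points. Since $|g'|\le C$, the Lipschitz constant of $H_n-H_{Q_0}$ is $O_P(\sqrt p)$. A union bound completes the proof. □

**Proof of Theorem 2.** Given the training set, $\hat\Gamma(\hat\beta)-\hat\Gamma(\beta)$ has mean $O(\|\hat\beta-\beta\|^2)$ and variance $O(\|\hat\beta-\beta\|/n)$ by Lemma 1(i). With Lemma 1(ii) this proves the first expansion.

For the second, put $L=\mathbb E[(I-I')h_0(\mu^TV)]$ and write $\tilde\Gamma-\hat\Gamma(\beta)=R_1+\dots+R_5$, where
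$$\begin{aligned}
R_1&=U_n\big[h_0^*-h_0(\mu^T\cdot)\big],\\
R_2&=\iint w(b^Tx)g^*(x-x')\,\hat Q(dx)\hat Q(dx')-H_{\hat Q}(\mu),\\
R_3&=H_{\hat Q}(\mu)-H_{Q_0}(\mu),\\
R_4&=U_n\big[h_0(\mu^T\cdot)-\operatorname{sgn}(\beta^T\cdot)\big]-\big(L-\Gamma(\beta)\big),\\
R_5&=L+H_{Q_0}(\mu)-\Gamma(\beta).
\end{aligned}$$
The exchanges of integrals below are justified by (2), because $T_1^2\|M\|\to0$.

*The term $R_1$.* Expand $\mathbb ER_1^2$ as an average over two pairs of test indices. For disjoint pairs we use Lemma 2 and average over the labels. We have $|\mathbb E[I-I'\mid X,X']|\le|\beta^TV|$, and (6) gives
$$|\beta^TV|\,|h_0^{(k)}(\mu^TV)|\le CT_0^{k-1}\chi(T_0\mu^TV)\big(1+T_0|(\beta-\mu)^TV|\big).$$
The last factor has bounded $L^{4\ell}$-norm by (2) and (3). By (5), the disjoint pairs contribute at most $C\ell\delta^3/\sqrt n$.

The overlapping pairs form a fraction $O(1/n)$ of all terms. By Lemma 2, (6), (2) and the Cauchy–Schwarz inequality, each of them is at most
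$$\mathbb E\operatorname{Var}\big(h_0^*(V)\mid V\big)\le C\,\mathbb E\big[\chi(T_0\mu^TV)e^{C\|V\|^2/p}\big]\le C\delta^{1/2}.$$
Hence $\mathbb ER_1^2\le C\ell\delta^3/\sqrt n+o(1/n)$.

*The term $R_2$.* The design $\hat Q$ is admissible and independent of $(J,D_1,D_2,\dots)$. Conditionally on $\hat Q$, Lemma 2, (7) and (5) give $\mathbb E[R_2^2\mid\hat Q]\le C\ell\delta^3/\sqrt n$. Since
$$\big(\ell\delta^3/\sqrt n\big)^{1/2}\le\ell^2\delta^3+\frac1{\ell\sqrt n},$$
both $R_1$ and $R_2$ have the required order.

*The terms $R_3$ and $R_4$.* Lemma 4 bounds $R_3$. The U-statistic $R_4$ is centred. By (4), (6) and Lemma 1(i), its kernel has second moment $O(\delta)$. So $R_4=o_P(n^{-1/2})$.

*The term $R_5$.* Lemma 1(i) gives $|\Gamma(\beta)-\Gamma(\mu)|\le C\ell^2\delta^4$. With
$$\Lambda=\sigma(\beta^TX)-\sigma(\beta^TX')-w(b^TX)\,\mu^TV$$
we have
$$\Gamma(\mu)-L-H_{Q_0}(\mu)=\mathbb E\big[\Lambda\,\bar h(T_0\mu^TV)\big]+\mathbb E\big[w(b^TX)\,\mu^TV\,\bar h(T_1\mu^TV)\big].$$
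By (4) and (6), the last term is $O(T_1^{-2})=o(n^{-1/2})$. Taylor's theorem gives
$$|\Lambda|\le|(\beta-\mu)^TV|+(\mu^TV)^2+|\mu^TV|\,|(b-\beta)^TX|.$$
By (6), therefore,
$$|\Lambda\,\bar h(T_0\mu^TV)|\le C\chi(T_0\mu^TV)\big(|(\beta-\mu)^TV|+\delta^2+\delta|(b-\beta)^TX|\big).$$
The bracket has $L^\ell$-norm at most $C\ell^{3/2}\delta^2$, so (4) bounds the expectation by $C\ell^{3/2}\delta^3$.

Altogether $\tilde\Gamma-\hat\Gamma(\beta)=o_P(n^{-1/2})+O_P(\ell^2\delta^3)$. Since $n(n-1)/(n_0n_1)=O_P(1)$, the theorem follows. □

## B Proofs for Section 4

We first compute the effect of a ripple. Let $1\le\|\beta\|\le2$, and let $q$ be the density of $S$ under $B_\beta$. Then $\int wq^2\ge c$. For a complex-valued Schwartz function $\Psi$ and $T\geq 1$ put
$$D_\Psi(s)=\int_{-\infty}^s\operatorname{Re}\big(e^{\mathrm iTt}\Psi(t)\big)\,dt .$$

**Lemma 5.** *Suppose that under $B_\beta$*
$$q(s)\,\mathbb E[\psi(X)\mid S=s]=q(s)+\operatorname{Re}\big(e^{\mathrm iTs}\Psi(s)\big).$$
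*Then, as $T\to\infty$, the AUC of $B_\beta^\psi$ is*
$$\Phi(\|\beta\|/\sqrt2)-2\int wD_\Psi^2+O(T^{-4}).$$
*Moreover,*
$$\int wD_\Psi D_{\tilde\Psi}=\frac1{2T^2}\int w\operatorname{Re}\big(\Psi\overline{\tilde\Psi}\big)+O(T^{-3}).$$
*Both estimates are uniform in $\beta$ and over bounded sets of Schwartz functions $\Psi,\tilde\Psi$.*

**Proof of Lemma 5.** If a function $\varphi$ is bounded together with its first four derivatives, integration by parts gives $\int e^{\mathrm iTs}\Psi\varphi=O(T^{-4})$. Taking $\varphi=1$ and $\varphi=\sigma$ shows that the normalizing constant of $B_\beta^\psi$ is $1+O(T^{-4})$ and that $\pi_1=1/2+O(T^{-4})$.

Let $F$ be the distribution function of $q$. Under $B_\beta^\psi$, the score $S$ has distribution function $F_\psi=F+D_\Psi+O(T^{-4})$. Hence
$$\Gamma(\beta)=2\int wF_\psi(1-F_\psi)=2\int w\big(F(1-F)+(1-2F)D_\Psi-D_\Psi^2\big)+O(T^{-4}).$$
The middle term is $O(T^{-4})$, by Fubini's theorem and the choice $\varphi(t)=\int_t^\infty w(1-2F)$. This proves the first claim.

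Two integrations by parts give $D_\Psi(s)=T^{-1}\operatorname{Im}(e^{\mathrm iTs}\Psi(s))+O(T^{-2})$, uniformly in $s$. Multiply two such expansions and integrate against $w$. The term of frequency $2T$ contributes $O(T^{-3})$, and the second claim follows. □

In both remaining proofs we write $x=(x_1,\bar x)\in\mathbb R\times\mathbb R^d$ with $d=p-1$, and we generate the data by thinning. Draw $m=32n$ observations from $B_\beta$ and *mark* each with probability $\psi(X_i)/2$, where $1/4\le\psi\le7/4$. With probability tending to one, at least $2n$ observations are marked. Given this event, the first $2n$ of them are a sample from $B_\beta^\psi$. Constants may now also depend on the fixed parameters of the constructions.

**Proof of Theorem 3.** Suppose that two mixtures of distributions in $\mathcal P_n$ each have a constant AUC, and that the laws of the data under them have total variation distance $o(1)$. Since $\alpha<1/2$, (1) forces the two AUCs to differ by at most $n^{-r}$ for large $n$. Let $e_1$ be the first unit vector. The binormal models with parameters $e_1$ and $(1+n^{-1/2-\epsilon})e_1$, for arbitrary $\epsilon>0$, show that $r\le1/2$.

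*Construction.* Fix $\epsilon\in(0,\kappa)$ and an integer $k\ge4/\epsilon$. Put $\rho=n^{-\epsilon}\delta$ and $T=1/\rho$. We hide a direction by matching moments, an idea used in [7].

Let $\phi$ be the standard normal density. Let $\omega$ be an even smooth function with compact support and $\int\omega(t)\cos t\,dt=1$. Put
$$f=\frac1\phi\Big(\frac{\rho^2}4-\frac{d^2}{dt^2}\Big)^k\omega .$$
This function has fixed compact support and is bounded uniformly in $n$. Integration by parts gives
$$\int f(t)\,t^je^{\pm\rho t/2}\phi(t)\,dt=0\quad(0\le j<k),\qquad\int f(t)e^{-\mathrm it}\phi(t)\,dt=\Big(1+\frac{\rho^2}4\Big)^k. \tag{8}$$
Draw $u$ uniformly from the unit sphere of $\mathbb R^d$. The two mixtures are given by $a=0$ and $a=\rho$ in
$$\beta=(1,\rho u),\qquad\psi_a(x)=1+\Big(\frac12+af(u^T\bar x)\Big)\cos(Tx_1).$$
For large $n$ we have $1/4\le\psi_a\le7/4$.

*Separation.* Put $U=u^T\bar X$. Then $T$ times the first coordinate of $X$ equals $TS-U$. Under $B_\beta$,
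$$U\mid S=s\ \sim\ \mathcal N\Big(\frac{\rho s}{1+\rho^2},\frac1{1+\rho^2}\Big).$$
So Lemma 5 applies with $\Psi=\Psi_0+a\Psi_1$, where
$$\Psi_0(s)=\tfrac12q(s)\,\mathbb E[e^{-\mathrm iU}\mid S=s],\qquad\Psi_1(s)=q(s)\,\mathbb E[f(U)e^{-\mathrm iU}\mid S=s].$$
The two conditional expectations are Gaussian smoothings of bounded functions, so each of their derivatives is uniformly bounded. They converge pointwise to $e^{-1/2}$ and, by (8), to $1$. The AUCs $A^{(0)}$ and $A^{(\rho)}$ do not depend on $u$, and
$$A^{(0)}-A^{(\rho)}=4\rho\int wD_{\Psi_0}D_{\Psi_1}+O(\rho^4)=\rho^3\Big(e^{-1/2}\int wq^2+o(1)\Big). \tag{9}$$

*Indistinguishability.* We reveal all $m$ observations and their marks. The observations have the same joint law for both values of $a$. For $a=0$ the marks are conditionally independent given the observations, with probabilities in $[1/4,3/4]$ that do not involve $u$.

Let $\mathcal G_i$ be generated by all observations except the $i$th, together with the first $i-1$ marks. Under the mixture with $a=\rho$ put
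$$\Delta_i=\mathbb E\big[f(u^T\bar X_i)\mid\mathcal G_i,X_i,Y_i\big].$$
The conditional probabilities of the $i$th mark under the two mixtures differ by at most $\rho|\Delta_i|/2$. Since $\Delta_i$ is bounded, the chain rule for the Kullback–Leibler divergence gives
$$\mathrm{KL}\le C\rho^2\sum_{i=1}^m\mathbb E\Delta_i^2\le C\rho^2\sum_{i=1}^m\mathbb E|\Delta_i| . \tag{10}$$

The density of $B_\beta$ with respect to $B_{e_1}$ is $l_u(x,y)=\exp(y\rho u^T\bar x/2-\rho^2/8)$. Let $\Pi_i$ be the law of $u$ given $\mathcal G_i$. Bayes' formula gives
$$\mathbb E\big[|\Delta_i|\,\big|\,\mathcal G_i\big]=\int\Big|\int f(u^T\bar x)\,l_u(x,y)\,\Pi_i(du)\Big|\,dB_{e_1}.$$
Under $B_{e_1}$ the vector $\bar X$ is standard normal and independent of $Y$. By (8), the Hermite expansion of $t\mapsto f(t)e^{y\rho t/2-\rho^2/8}$ has no terms of degree less than $k$. The integrands belonging to $u$ and $u'$ therefore have inner product at most $C|u^Tu'|^k$ in $L^2(B_{e_1})$. By the Cauchy–Schwarz inequality,
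$$\mathbb E|\Delta_i|\le C\big(\mathbb E|u^Tu'|^k\big)^{1/2}, \tag{11}$$
where $u$ is the true direction and $u'$ is a conditionally independent draw from $\Pi_i$.

To bound the overlap $u^Tu'$, consider a reference law under which the data are independent of $u$. The observations come from $B_{e_1}$, the marks come from $\psi_0$, and $u'$ is drawn from the data by the same rule $\Pi_i$. Under this law, $|u^Tu'|>t$ has probability at most $2e^{-dt^2/2}$. The likelihood ratio of the true law to the reference law has second moment at most
$$\big(e^{\rho^2/4}(1+C\rho^2)\big)^m\le\exp(Cpn^{-2\epsilon}).$$
Hence, under the true law,
$$\mathbb P\big(|u^Tu'|>n^{-\epsilon/2}\big)^2\le2\exp\big(Cpn^{-2\epsilon}-dn^{-\epsilon}/2\big),$$
which is smaller than every power of $1/n$. Now (10) and (11) give $\mathrm{KL}\le Cn\rho^2n^{-k\epsilon/4}\to0$.

By Pinsker's inequality the total variation distance tends to zero. Together with (9), this yields $r\le\frac32(1-\kappa)+3\epsilon$, and $\epsilon$ was arbitrary. □

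**Proof of Theorem 4.** Suppose that a polynomial-time sequence $C_n$ attains some $r>1-\kappa$, with the length requirement imposed only for binormal models. Fix a rational $\epsilon\in(0,\kappa/4)$ with $1-\kappa+6\epsilon<r$.

Given an instance of the problem in Assumption L in dimension $k$, put $n=k^{\lceil1/\epsilon\rceil}$ and
$$T=n^{3\epsilon}/\delta,\qquad\tau_0^2=n^{-1-4\epsilon},\qquad\tau^{-2}=\tau_0^{-2}+m/4 .$$
Then $d>k$ for large $k$, and
$$T\tau\sqrt d\sim n^\epsilon\ge k,\qquad n^{-r}=o(T^{-2}),\qquad\tau_0^2\sqrt d=o(T^{-2}). \tag{12}$$
We build a test from $m$ pairs $(G_i,\Theta_i)$.

*Step 1: a Gaussian secret.* Draw $R$ with the law of the norm of an $\mathcal N(0,T^2\tau^2\mathrm{Id}_d)$ vector. By (12), $R\ge\gamma_k$ except on an event of probability $o(1)$, which we neglect. Append $d-k$ independent standard normal coordinates to each $G_i$, and add $(R^2-\gamma_k^2)^{1/2}G_{i,k+1}$ to $\Theta_i$. Apply one uniformly random orthogonal matrix to all the extended vectors, and call the results $Z_i$.

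The $Z_i$ are independent standard normal vectors. In the uniform case the angles remain uniform and independent of them. In the planted case
$$\Theta_i=\xi^TZ_i+\varepsilon_i\pmod{2\pi},$$
where $\xi\sim\mathcal N(0,T^2\tau^2\mathrm{Id}_d)$ is independent of the $Z_i$ and the $\varepsilon_i$.

*Step 2: labels.* Draw a decoy parameter $\eta\sim\mathcal N(0,\tau_0^2\mathrm{Id}_d)$ and uniform signs $Y_i$. Draw first coordinates $X_{i1}\sim\mathcal N(Y_i/2,1)$, and put $\bar X_i=Y_i\eta/2+Z_i$. Given $\eta$, the array $(X_i,Y_i)_{i\le m}$ is a sample from $B_{(1,\eta)}$. Given the array, $\eta$ has law $\mathcal N(\nu,\tau^2\mathrm{Id}_d)$, where
$$\nu=\frac{\tau^2}2\sum_{i=1}^mY_i\bar X_i .$$
In the planted case define
$$\beta=(1,\ \nu+\xi/T).$$
The test does not know this vector. Since $\xi$ is independent of the array, $\beta$ and $(1,\eta)$ have the same conditional law given the array. Hence they have the same joint law with it. In particular, *given $\beta$, the array is a sample from $B_\beta$*.

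*Step 3: thinning.* Compute $\Theta_i'=\Theta_i+TX_{i1}+T\nu^T\bar X_i$, and mark observation $i$ with probability $(1+\cos\Theta_i')/2$. Run $C_n$ on the first $2n$ marked observations.

In the uniform case the marks are independent fair coins, so the input of $C_n$ is a sample from $B_{(1,\eta)}$. In the planted case
$$\Theta_i'=T\beta^TX_i+\varepsilon_i-Y_i\,\xi^T\eta/2\pmod{2\pi}.$$
The standard normal vector $(\varepsilon_i)_{i\le m}$ is independent of all other variables on the right. The last term shifts it by a vector of expected squared norm
$$\tfrac14\,m\,d\,T^2\tau^2\tau_0^2\le8n^{-2\epsilon}.$$
Deleting this term therefore changes the joint law of $\beta$, the array and the marks by $o(1)$ in total variation. After the deletion, the marks are conditionally independent with probabilities $\psi(X_i)/2$, where
$$\psi(x)=1+e^{-1/2}\cos(T\beta^Tx).$$
So, given $\beta$, the input of $C_n$ is a sample from $B_\beta^\psi$.

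*Step 4: decision.* In both cases the squared norm of the parameter is $1+\tau_0^2d+O_P(\tau_0^2\sqrt d)$. Thus the sampled distribution lies in $\mathcal P_n$ with probability tending to one. Put
$$A^\circ=\Phi\Big(\sqrt{(1+\tau_0^2d)/2}\Big).$$
In the uniform case $A=A^\circ+o_P(T^{-2})$ by (12). In the planted case, Lemma 5 with $\Psi=e^{-1/2}q$ gives
$$A=A^\circ-\frac1{eT^2}\int wq^2+o_P(T^{-2}).$$
So there is an absolute constant $c_0>0$ such that, in the planted case, $A<A^\circ-c_0T^{-2}$ with probability tending to one.

The test answers "uniform" if $C_n\subset(A^\circ-c_0T^{-2},\infty)$. In the uniform case this has probability at least $1-\alpha-o(1)$, by (1) and (12). In the planted case it has probability at most $\alpha+o(1)$, by coverage alone. The test runs in time polynomial in $k$, and $1-2\alpha>0$. This contradicts Assumption L. □
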